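# Compact Representations of Value-at-Risk Whose Linear Relaxations Inflate the Confidence Level by at Most (1+ε)d

Claude

*Autonomous unpublished manuscript*

Abstract: We study mixed-integer representations of the equation $z=\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)$, where $\mathbf X$ is a random vector with $d\ge2$ criteria and $n>d$ realizations, and $\mathbf c$ is a decision in the unit simplex. The representation of Küçükyavuz and Noyan is exact, but its linear relaxation can place $z$ above every realization of $\mathbf c^\top\mathbf X$, already for $d=2$. For any fixed $\varepsilon>0$, we add a randomly generated linear system of polynomial size with no new integer variables. The representation always remains exact and, with high probability, every point of its relaxation satisfies $z\le\mathrm{VaR}_{(1+\varepsilon)d\alpha}(\mathbf c^\top\mathbf X)$. This bound is informative when $(1+\varepsilon)d\alpha\le1$, and in that range no convex relaxation can guarantee a factor below $d$. For equal probabilities and integer $\alpha n$, a system of the same order of size as the original one attains the factor $O(d\log n)$. The results are theoretical, and the hidden constants are large.

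*Keywords*: stochastic programming; integer programming; value-at-risk; extended formulations; chance constraints; cut generation

## 1. Introduction

Decision makers who face several random performance measures often compare alternatives through weighted sums, and often cannot agree on the weights. Models with multivariate risk constraints therefore impose a risk preference for every weight vector in a polytope (Homem-de-Mello and Mehrotra, 2009; Noyan and Rudolf, 2013). They are solved by repeatedly searching for a weight vector $\mathbf c$ that violates the preference. For preferences based on conditional value-at-risk (CVaR), this search involves the value-at-risk (VaR) of $\mathbf c^\top\mathbf X$, a non-convex function of the decision $\mathbf c$.

Küçükyavuz and Noyan (2016), henceforth KN, give an exact mixed-integer programming (MIP) representation of this function in their Theorem 3.1. They also describe the convex hull of the set that linearizes the shortfall of one realization, and they propose to study several realizations jointly. Liu et al. (2017) obtain a stronger CVaR formulation for equal probabilities, and Anderson et al. (2020) describe the hull of one shortfall term over a product of simplices. Further valid inequalities and dual bounds for quantiles and chance constraints appear in Ahmed et al. (2017) and Cattaruzza et al. (2024; 2025). To our knowledge, no earlier polynomial-size formulation comes with a distribution-free bound on the quantile that its relaxation can reach.

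Two other lines of research are close to this question. The first concerns convex approximations of chance constraints. The CVaR approximation (Nemirovski and Shapiro, 2006) and its scaled variants (Jiang and Chen, 2026) are inner approximations, so they can exclude feasible points. The scenario approach bounds the violation probability of the optimizer for a given objective (Campi and Garatti, 2008). Lubin et al. (2015) measure an outer approximation by the factor by which it inflates the risk level, for two-sided Gaussian constraints. We adopt their measure.

The second line concerns Tukey depth. A point $\mathbf y$ of depth at least $\alpha$ yields the valid inequality $z\le\mathbf c^\top\mathbf y$, so algorithms for deep points can generate cuts. Clarkson et al. (1996) attain depth $\Omega(1/d^2)$ in polynomial time. Soberón (2018) and Dutta and Pisula (2026) study random Tverberg partitions. Two recent preprints obtain depth $\Omega(1/d)$ by Forster decomposition (arXiv:2612.19446) and exact Tverberg partitions in randomized polynomial time (arXiv:2612.17339). Such methods supply one inequality at a time, and we show that superpolynomially many inequalities in $(\mathbf c,z)$ can be needed to match our guarantee.

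In this paper, we strengthen Theorem 3.1 of KN for $n>d\ge2$ and weights in the unit simplex. For $\varepsilon\in(0,1]$ we add a random linear system of size $n^{O(\varepsilon^{-6})}$, where the exponent does not depend on $d$. The representation stays exact and keeps its binary variables. With probability at least $1-n^{-d}$, all points of its linear relaxation satisfy
$$z\le\mathrm{VaR}_{(1+\varepsilon)d\alpha}(\mathbf c^\top\mathbf X).$$
The realizations and their probabilities are arbitrary. The bound has content when $(1+\varepsilon)d\alpha\le1$. In that range, even the convex hull of the graph of VaR cannot guarantee a factor below $d$. The original formulation has no bound of this kind, even after the joint convex hull of all $n$ linearization sets is added.

The added system is the disjunctive formulation of Balas (1998) applied to random subsets of the scenarios. Our main technical result selects a positive entry in most rows with positive sum of a product matrix $AW$, using only $n^{O(d)}$ selection rules, although $W$ has about $d^2$ free entries. Its proof combines volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), the perceptron argument (Novikoff, 1962; Zhang, 2002), and the random scaling used in precision sampling (Andoni et al., 2011).

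Section 2 fixes the notation and recalls the tools we need. Section 3 examines the existing representation, develops the new one, and proves the lower bounds. Section 4 gives consequences for cut generation and chance constraints, and Section 5 concludes.

## 2. Basic Definitions and Preliminary Results

Larger outcomes are preferred throughout. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$, and $\mathbf e_j$ is the $j$th unit vector. The unit simplex of $\mathbb R^d$ is $\Delta$, and $C\subseteq\Delta$ is a nonempty polytope.

The vector $\mathbf X$ has realizations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with probabilities $p_i>0$, and $p(S)=\sum_{i\in S}p_i$. We assume $2\le d<n$ and $\alpha\in(0,1)$. The *equal probability case* means that $p_i=1/n$ for all $i$ and that $\alpha n$ is an integer. The symbol $\mathcal P$ refers to the distribution of the scenarios, and $\Pr$ refers to our own random choices. All constants hidden in $O(\cdot)$ are absolute.

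**2.1 VaR and the level factor** For a finitely supported random variable $X$, let $\mathrm{VaR}_\alpha(X)=\min\{t:\mathcal P(X\le t)\ge\alpha\}$. For levels above one we set VaR equal to $+\infty$. Then, at every positive level,
$$z\le\mathrm{VaR}_\alpha(X)\iff\mathcal P(X<z)<\alpha.\tag{1}$$
Recall also that $\mathrm{CVaR}_\alpha(X)$ is the value of $z-\frac1\alpha\mathbb E([z-X]_+)$ at $z=\mathrm{VaR}_\alpha(X)$. This expression falls at a rate of at most one as $z$ moves below VaR, but at a rate of up to $1/\alpha-1$ as $z$ moves above it. For small $\alpha$, upper bounds on $z$ are therefore of particular interest.

Definition 2.1 *A set $R\subseteq\Delta\times\mathbb R$ has* level factor $\kappa$ *if $z\le\mathrm{VaR}_{\kappa\alpha}(\mathbf c^\top\mathbf X)$ for all $(\mathbf c,z)\in R$. A system of constraints has level factor $\kappa$ if this holds for every $(\mathbf c,z)\in\Delta\times\mathbb R$ that extends to a solution of its linear relaxation.*

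We call $\{(\mathbf c,\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)):\mathbf c\in C\}$ the *graph of VaR*.

**2.2 Counting and tail bounds** We use the following standard facts.

- For $M$ real polynomials of degree at most $r\ge1$ in $k$ variables, the vector of signs in $\{-1,0,1\}^M$ takes at most $(8erM)^k$ values (Warren, 1968; see Goldberg and Jerrum, 1995, for the version that allows zeros).
- A binomial variable $A$ satisfies $\Pr(A\le(1-\eta)\mathbb EA)\le\exp(-\eta^2\mathbb EA/2)$ for $\eta\in(0,1)$ (Chernoff).
- A uniform random sign vector $\boldsymbol\sigma$ satisfies $\Pr(\boldsymbol\sigma^\top\boldsymbol\pi\le-t)\le\exp(-t^2/(2\|\boldsymbol\pi\|_2^2))$ for $t>0$ (Hoeffding).
- A variable $Z\ge0$ with mean one exceeds $1/4$ with probability at least $9/(16\,\mathbb EZ^2)$ (Paley–Zygmund).

## 3. Representations of VaR with a Decision-Based Scalarization Vector

We first recall the existing representation and show where its relaxation fails. The remainder of the section develops the strengthened representation.

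**3.1 Existing mathematical programming formulation** Let $M_{ik}=\max_{\mathbf c\in C}[\mathbf c^\top(\mathbf x_k-\mathbf x_i)]_+$, $M_{i\cdot}=\max_kM_{ik}$, $M_{\cdot i}=\max_kM_{ki}$, and $\tilde M_j=\max_{\mathbf c\in C}c_j$. Choose $\epsilon_0>0$ so that no $p(S)$ lies strictly between $\alpha-\epsilon_0$ and $\alpha$. Theorem 3.1 of KN states that, for $\mathbf c\in C$, we have $z=\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)$ exactly when the following system, which we call (**MIP_VaR**), is solvable:
$$\mathbf c^\top\mathbf x_i-(1-\beta_i)M_{\cdot i}\le z\le\mathbf c^\top\mathbf x_i+\beta_iM_{i\cdot},\qquad i\in[n],\tag{2}$$
$$\sum_{i\in[n]}p_i\beta_i\ge\alpha,\qquad\sum_{i\in[n]}p_i(\beta_i-u_i)\le\alpha-\epsilon_0,\tag{3}$$
$$z=\sum_{i\in[n]}\boldsymbol\zeta_i^\top\mathbf x_i,\qquad\sum_{i\in[n]}\boldsymbol\zeta_i=\mathbf c,\qquad0\le\zeta_{ij}\le\tilde M_ju_i,\quad i\in[n],\ j\in[d],\tag{4}$$
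$$\sum_{i\in[n]}u_i=1,\qquad\mathbf u\le\boldsymbol\beta,\qquad\boldsymbol\beta,\mathbf u\in\{0,1\}^n.\tag{5}$$

For cut generation, KN use the bounds $L=\mathrm{VaR}_\alpha(\min_{\mathbf c\in C}\mathbf c^\top\mathbf X)$ and $U=\mathrm{VaR}_\alpha(\max_{\mathbf c\in C}\mathbf c^\top\mathbf X)$, and they linearize the shortfalls by
$$v_i-\delta_i=z-\mathbf c^\top\mathbf x_i,\qquad0\le v_i\le M_{i\cdot}\beta_i,\qquad0\le\delta_i\le M_{\cdot i}(1-\beta_i),\qquad i\in[n].\tag{6}$$
Let $\mathcal J$ be the set of all $(\mathbf c,z,\mathbf v,\boldsymbol\delta,\boldsymbol\beta)$ that satisfy (6) with $\mathbf c\in C$, $z\in[L,U]$ and $\boldsymbol\beta\in\{0,1\}^n$. Membership in $\mathrm{conv}(\mathcal J)$ implies the single-realization hull inequalities of KN, as well as their analogues for any number of realizations.

Proposition 3.1 *Consider the equal probability case with $d=2$, $C=\Delta$ and $n$ even. There are realizations for which the linear relaxation of* (**MIP_VaR**)*, together with $(\mathbf c,z,\mathbf v,\boldsymbol\delta,\boldsymbol\beta)\in\mathrm{conv}(\mathcal J)$, has a solution with $z>\max_i\mathbf c^\top\mathbf x_i$.*

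Proof. Let $\mathbf x_i=(1+t_i,1-t_i)$, where the $t_i$ are distinct, $1/2\le|t_i|\le1$, and half of them are positive. Then $M_{i\cdot},M_{\cdot i}\ge1$, $\tilde M_j=1$, $L\le1/2$, $U\ge3/2$, and $\epsilon_0\le1/n$.

At $\mathbf c=(1/2,1/2)$ every $\mathbf c^\top\mathbf x_i$ equals one. With this $\mathbf c$ and $\boldsymbol\delta=\mathbf 0$, the set $\mathcal J$ contains the point with $(z,v_i,\beta_i)=(1,0,0)$ for all $i$ and the point with $(z,v_i,\beta_i)=(3/2,1/2,1)$ for all $i$. Combining them with weights $1-\alpha$ and $\alpha$ gives $z=1+\alpha/2$ and $\beta_i=\alpha$.

Let $\bar t$ be the average of the $|t_i|$, let $\tau=\alpha/(2\bar t)\le1$, and put
$$u_i=\frac1n,\qquad\boldsymbol\zeta_i=\frac1{2n}\big(1+\tau\,\mathrm{sgn}\,t_i,\ 1-\tau\,\mathrm{sgn}\,t_i\big).$$
Then $\sum_i\boldsymbol\zeta_i=\mathbf c$ and $\sum_i\boldsymbol\zeta_i^\top\mathbf x_i=1+\tau\bar t=z$. The remaining linear constraints in (2)–(5) hold by substitution. □

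No two realizations in this instance are componentwise comparable, and each range $\{\mathbf c^\top\mathbf x_i:\mathbf c\in\Delta\}$ meets $[L,U]$. Hence the ordering inequalities and variable fixing rules of KN do not remove the point either.

**3.2 New developments** We first define the additional constraints and prove that they are valid. We then establish the counting result and use it to bound the level factor. Finally, we show that neither the factor $d$ nor the use of auxiliary variables can be avoided.

**3.2.1 A random disjunction over scenario subsets** Fix integers $s\ge1$ and $q\ge2$. Let $g=\alpha n$ in the equal probability case and $g=n$ otherwise. Let $H=\{i:p_i>\alpha\}$.

Give $m_i=\lfloor gsp_i/\alpha\rfloor$ *tokens* to each scenario $i\notin H$, and set $m_i=0$ for $i\in H$. Write $m(S)=\sum_{i\in S}m_i$. Rounding loses less than one token per scenario, and loses nothing in the equal probability case, where $m_i=s$. Therefore
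$$\frac{gs\,p(S)}\alpha-g\le m(S)\le\frac{gs\,p(S)}\alpha,\qquad S\subseteq[n]\setminus H.\tag{7}$$

Assign to each token a *group* in $[g]$ and a *bucket* in $[qs]$, making all choices uniformly and independently. For $h\in[g]$ and $T\subseteq[qs]$ with $|T|=s$, define
$$I(h,T)=H\cup\{i:\text{some token of }i\text{ has group }h\text{ and a bucket outside }T\}.$$
This two-level pigeonhole design is familiar from similarity search (Arasu et al., 2006).

List these sets as $I_1,\dots,I_N$, where $N=g\binom{qs}s\le n(eq)^s$. We introduce continuous variables $(\mathbf c^l,z^l)\in\mathbb R^d_+\times\mathbb R$ for $l\in[N]$ and the constraints
$$\mathbf c=\sum_{l\in[N]}\mathbf c^l,\qquad z=\sum_{l\in[N]}z^l,\tag{8}$$
$$z^l\le\mathbf x_i^\top\mathbf c^l,\qquad l\in[N],\ i\in I_l.\tag{9}$$
We refer to (2)–(5) together with (8)–(9) as (**StrongMIP_VaR**). Since $m_i\le gs$, it can be generated in time polynomial in $n$ and $N$. The sets $I_l$ depend neither on $C$ nor on the values $\mathbf x_i$.

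Proposition 3.2 *For every outcome of the random choices, each $S\subseteq[n]$ with $p(S)\le\alpha$ is disjoint from some $I_l$. Consequently, (8)–(9) is solvable for every $(\mathbf c,z)\in\Delta\times\mathbb R$ with $\mathcal P(\mathbf c^\top\mathbf X<z)\le\alpha$.*

Proof. The set $S$ is disjoint from $H$ and has at most $gs$ tokens by (7). Some group $h$ therefore contains at most $s$ of them. If $T$ is a set of size $s$ containing their buckets, then $S\cap I(h,T)=\emptyset$.

For the second claim, take $S=\{i:\mathbf c^\top\mathbf x_i<z\}$ and an index $l$ with $S\cap I_l=\emptyset$. Set $(\mathbf c^l,z^l)=(\mathbf c,z)$ and set all other new variables to zero. □

**3.2.2 Selecting positive entries with few rules** In this subsection $D=d+1$, and $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^D$ are arbitrary fixed vectors. A matrix $W\in\mathbb R^{D\times d}$ has columns $\mathbf w_1,\dots,\mathbf w_d$. A union bound over all sign patterns of the numbers $\mathbf a_i^\top\mathbf w_j$ would involve $n^{O(d^2)}$ events, which is too many for our purpose. We first show that far fewer sets suffice to capture the entries that are large relative to their row.

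Lemma 3.1 *For $\gamma\in(0,1]$ there is a family $\mathcal E$ of at most $n^{150d/\gamma^2}$ subsets of $[n]\times[d]$ such that, for every $W$, some $E\in\mathcal E$ satisfies*
$$\{(i,j):\mathbf a_i^\top\mathbf w_j>\gamma\|W^\top\mathbf a_i\|_2\}\subseteq E\subseteq\{(i,j):\mathbf a_i^\top\mathbf w_j>0\}.\tag{10}$$

Proof. We define and count the family, and then find the member that fits a given $W$.

**Step 1: the family.** Let $B=\lfloor8D/\gamma^2\rfloor$. Choose indices $i_1,\dots,i_{2D}\in[n]$, pairs $(r_1,j_1),\dots,(r_B,j_B)\in[n]\times[d]$, positive numbers $\lambda_1,\dots,\lambda_{2D}$, and real numbers $\theta_1,\dots,\theta_B$. Let $\mathcal A$ be the span of the $\mathbf a_{i_k}$, and let $\Pi$ be the orthogonal projector onto $\mathcal A^\perp$. Put
$$G=\Pi+\sum_{k=1}^{2D}\lambda_k\mathbf a_{i_k}\mathbf a_{i_k}^\top\succ0,\qquad\mathbf y_j=\sum_{k:\,j_k=j}\theta_k\mathbf a_{r_k}.$$
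The family $\mathcal E$ consists of all sets of the form
$$E=\Big\{(i,j):\mathbf a_i\in\mathcal A,\ \ \mathbf a_i^\top G^{-1}\mathbf y_j>\tfrac\gamma2\big(\mathbf a_i^\top G^{-1}\mathbf a_i\big)^{1/2}\Big\}.\tag{11}$$

There are at most $n^{2(2D+B)}$ choices of the indices and pairs, and such a choice fixes $\mathcal A$ and $\Pi$. Let $Q_{ij}=\mathbf a_i^\top\mathrm{adj}(G)\mathbf y_j$, where adj denotes the adjugate. The inequality in (11) is equivalent to
$$Q_{ij}>0\quad\text{and}\quad4Q_{ij}^2-\gamma^2\det(G)\,\mathbf a_i^\top\mathrm{adj}(G)\mathbf a_i>0.$$
These conditions involve $2nd$ polynomials of degree at most $2D$ in the $2D+B$ variables $(\boldsymbol\lambda,\boldsymbol\theta)$. By Warren's bound they produce at most $(32eDnd)^{2D+B}$ sets.

Since $3\le D\le n$, we have $32eDnd\le n^8$. Moreover, $2D+B\le10D/\gamma^2\le15d/\gamma^2$. Hence $|\mathcal E|\le n^{10(2D+B)}\le n^{150d/\gamma^2}$.

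**Step 2: the matrix $G$.** Given $W$, let $J=\{i:W^\top\mathbf a_i\ne\mathbf 0\}$. If $J$ is empty, take $\boldsymbol\theta=\mathbf 0$, which gives $E=\emptyset$. Otherwise let $\mathbf b_i=\mathbf a_i/\|W^\top\mathbf a_i\|_2$ for $i\in J$, let $\mathcal A$ be the span of these vectors, and define $\Pi$ accordingly.

Following the determinant argument of Bhaskara et al. (2023), choose $i_1,\dots,i_{2D}\in J$, with repetitions allowed, to maximize the determinant of $G=\Pi+\sum_k\mathbf b_{i_k}\mathbf b_{i_k}^\top$. The maximum is positive. Thus the chosen vectors span $\mathcal A$, and $G$ has the form required in Step 1.

Fix $i\in J$, and let $G'=G+\mathbf b_i\mathbf b_i^\top$ and $\ell(\mathbf b)=\mathbf b^\top(G')^{-1}\mathbf b$. The values of $\ell$ at the $2D+1$ vectors $\mathbf b_i,\mathbf b_{i_1},\dots,\mathbf b_{i_{2D}}$ sum to $\mathrm{tr}((G')^{-1}(G'-\Pi))\le D$. Because $\det(G'-\mathbf b\mathbf b^\top)=(1-\ell(\mathbf b))\det G'$, maximality implies that $\ell(\mathbf b_i)$ is the smallest of these values. So $\ell(\mathbf b_i)<1/2$, and the Sherman–Morrison formula gives
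$$\mathbf b_i^\top G^{-1}\mathbf b_i=\frac{\ell(\mathbf b_i)}{1-\ell(\mathbf b_i)}<1.$$
Writing $\rho_i=(\mathbf a_i^\top G^{-1}\mathbf a_i)^{1/2}$, we obtain
$$\rho_i\le\|W^\top\mathbf a_i\|_2,\qquad i\in J.\tag{12}$$

**Step 3: the vectors $\mathbf y_j$.** Let $J'=\{i:\mathbf 0\ne\mathbf a_i\in\mathcal A\}\supseteq J$. Define the unit vectors $\boldsymbol\psi_i=G^{-1/2}\mathbf a_i/\rho_i$ for $i\in J'$, and let $Y=G^{1/2}(W-\Pi W)$. Then
$$\boldsymbol\psi_i^\top Y\mathbf e_j=\frac{\mathbf a_i^\top\mathbf w_j}{\rho_i},\qquad\|Y\|_F^2=\sum_{k=1}^{2D}\|W^\top\mathbf b_{i_k}\|_2^2=2D.$$

Start from $Y'=0$. As long as some $(i,j)\in J'\times[d]$ has a residual $t=\boldsymbol\psi_i^\top(Y-Y')\mathbf e_j$ with $|t|>\gamma/2$, add $t\boldsymbol\psi_i\mathbf e_j^\top$ to $Y'$. Each update lowers $\|Y-Y'\|_F^2$ by $t^2>\gamma^2/4$, so there are at most $B$ updates.

The columns of the final matrix are $G^{-1/2}\mathbf y_j$, with $\mathbf y_j$ as in Step 1 and any unused $\theta_k$ equal to zero. The corresponding set (11) is
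$$E=\{(i,j)\in J'\times[d]:\boldsymbol\psi_i^\top Y'\mathbf e_j>\gamma/2\}.$$
All final residuals are at most $\gamma/2$ in absolute value, so $(i,j)\in E$ implies $\mathbf a_i^\top\mathbf w_j>0$. Conversely, if $\mathbf a_i^\top\mathbf w_j>\gamma\|W^\top\mathbf a_i\|_2$, then $i\in J$, and $\boldsymbol\psi_i^\top Y\mathbf e_j>\gamma$ by (12). Hence $(i,j)\in E$. □

A row with positive sum need not have a relatively large positive entry. After a random scaling of the columns, it usually does.

Lemma 3.2 *Let $\eta\in(0,1)$, and let $\mathbf r\in\mathbb R^d$ satisfy $\sum_jr_j>0$. Let $\tilde r_j=r_j/\omega_j$, where $\omega_1,\dots,\omega_d$ are independent and uniform on $(0,1]$. Then*
$$\Pr\Big(\max_j\tilde r_j>\tfrac1{16}\eta^{3/2}\|\tilde{\mathbf r}\|_2\Big)\ge1-\eta.$$

Proof. Scale $\mathbf r$ so that $\sum_j[r_j]_+=1$, which implies $\|\mathbf r\|_1\le2$. Let $\tau=\sqrt\eta/2$ and $\sigma=8/\eta$. Using $e^x\ge x^2/2$ for $x\ge0$, we get
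$$\Pr\big(\max_j\tilde r_j\le\tau\big)=\prod_j\big[1-[r_j]_+/\tau\big]_+\le e^{-1/\tau}\le2\tau^2=\eta/2.$$
Since $\int_0^\infty\min\{1,t^2/\omega^2\}\,d\omega=2|t|$, we also have
$$\Pr(\|\tilde{\mathbf r}\|_2>\sigma)\le\sum_j\mathbb E\min\{1,\tilde r_j^2/\sigma^2\}\le2\|\mathbf r\|_1/\sigma\le\eta/2.$$
Outside these two events, $\max_j\tilde r_j>(\tau/\sigma)\|\tilde{\mathbf r}\|_2$, and $\tau/\sigma=\eta^{3/2}/16$. □

Let $K_0=150\cdot16^2$.

Proposition 3.3 *For $\eta\in(0,1)$ there is a family $\mathcal F$ of at most $n^{K_0d/\eta^3}$ maps $f:S_f\to[d]$, with $S_f\subseteq[n]$, that has the following property. For every $W$, with $V=\{i:\sum_j\mathbf a_i^\top\mathbf w_j>0\}$, some $f\in\mathcal F$ satisfies*
$$\mathbf a_i^\top\mathbf w_{f(i)}>0\ \text{ for all }i\in S_f,\qquad m(S_f)\ge(1-\eta)\,m(V).$$

Proof. Apply Lemma 3.1 with $\gamma=\eta^{3/2}/16$. For each $E\in\mathcal E$, define one map $f$ on the indices $i$ that occur in $E$ by $f(i)=\min\{j:(i,j)\in E\}$.

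Given $W$, let $\tilde W$ have the columns $\tilde{\mathbf w}_j=\mathbf w_j/\omega_j$. By Lemma 3.2, each $i\in V$ satisfies $\max_j\mathbf a_i^\top\tilde{\mathbf w}_j>\gamma\|\tilde W^\top\mathbf a_i\|_2$ with probability at least $1-\eta$. Hence, for some $\boldsymbol\omega$, the indices with this property hold at least $(1-\eta)m(V)$ tokens.

Take the set $E$ that satisfies (10) for this $\tilde W$. Its map is defined on all those indices. It selects only positive entries, because positive column scaling preserves signs. □

**3.2.3 The strengthened representation** The family $\mathcal F$ does not depend on the groups and buckets, so we can take a union bound over it.

Proposition 3.4 *Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^{d+1}$, $\eta\in(0,1)$ and $K\ge1$. Put $\Lambda=(K_0\eta^{-3}+3)\ln n$ and $\mu=(1-\eta)(Ks-1)$, and suppose that*
$$\eta^2\mu/2\ge\Lambda,\qquad(1-\eta)\mu\ln q-s(1+\ln q)\ge\Lambda.\tag{13}$$
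*Then the following holds with probability at least $1-n^{-d}$. For all $l_1,\dots,l_d\in[N]$ and all $\mathbf w_1,\dots,\mathbf w_d$ such that $\mathbf a_i^\top\mathbf w_j\le0$ whenever $i\in I_{l_j}$, the set $V=\{i:\sum_j\mathbf a_i^\top\mathbf w_j>0\}$ satisfies $p(V)<Kd\alpha$.*

Proof. A *pattern* consists of a map $f\in\mathcal F$ with $m(S_f)\ge gd\mu$ and groups $h_1,\dots,h_d\in[g]$. A token of a scenario $i\in S_f$ is *active* if its group is $h_{f(i)}$. The pattern is *bad* if there are sets $T_1,\dots,T_d\subseteq[qs]$ of size $s$ such that every active token of every $i\in S_f$ has its bucket in $T_{f(i)}$.

Fix a pattern. The number $A$ of active tokens is binomial with mean $m(S_f)/g\ge d\mu$. Chernoff's bound and (13) give
$$\Pr(A\le(1-\eta)d\mu)\le e^{-d\Lambda}.$$
Now condition on the groups. For fixed $T_1,\dots,T_d$, all active tokens have the required buckets with probability $q^{-A}$. If $A>(1-\eta)d\mu$, the pattern is therefore bad with conditional probability at most
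$$(eq)^{sd}q^{-(1-\eta)d\mu}\le e^{-d\Lambda}.$$
There are at most $n^{K_0d/\eta^3+d}$ patterns. The probability that any of them is bad is thus at most $2n^{-2d}\le n^{-d}$.

Assume that no pattern is bad. Suppose that some $l_j$ and $\mathbf w_j$ as in the statement have $p(V)\ge Kd\alpha$, and write $I_{l_j}=I(h_j,T_j)$. Every $I_l$ contains $H$, so $V\cap H=\emptyset$, and (7) gives $m(V)\ge gd(Ks-1)$.

Proposition 3.3 yields $f\in\mathcal F$ with $m(S_f)\ge gd\mu$ and $\mathbf a_i^\top\mathbf w_{f(i)}>0$ on $S_f$. Hence $i\notin I(h_{f(i)},T_{f(i)})$ for every $i\in S_f$. By the definition of these sets, every active token of $i$ has its bucket in $T_{f(i)}$. So $(f,h_1,\dots,h_d)$ is a bad pattern, a contradiction. □

We can now prove the main result.

Theorem 3.1 *Let $\mathbf X$ have $n$ realizations in $\mathbb R^d$, where $2\le d<n$. Let $\alpha\in(0,1)$, and let $C\subseteq\Delta$ be a nonempty polytope.*

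*(a) For all $s$ and $q$, every outcome of the random choices, and every $\mathbf c\in C$, the system* (**StrongMIP_VaR**) *is solvable if and only if $z=\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)$.*

*(b) For every $\varepsilon\in(0,1]$, one can choose $s$ and $q$ so that (8)–(9) has size $n^{O(\varepsilon^{-6})}$ and, with probability at least $1-n^{-d}$, has level factor $(1+\varepsilon)d$. In that event, every point of the linear relaxation of* (**StrongMIP_VaR**) *with $\mathbf c\in C$ satisfies*
$$z\le\mathrm{VaR}_{(1+\varepsilon)d\alpha}(\mathbf c^\top\mathbf X).$$

*(c) For $q=2$ and any $s\ge1$, we have $N\le4^sg$. With probability at least $1-n^{-d}$, the system (8)–(9) then has level factor $O\big(d(1+s^{-1}\ln n)\big)$.*

Proof. Part (a) follows from Theorem 3.1 of KN, Proposition 3.2 and (1).

For the other parts, set $\mathbf a_i=(-\mathbf x_i,1)$. We first show that the conclusion of Proposition 3.4 implies level factor $Kd$. There is nothing to prove if $Kd\alpha>1$, so assume $Kd\alpha\le1$.

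No $I_l$ is empty. Otherwise the choice $l_1=l$, $\mathbf w_1=(\mathbf 0,1)$ and $\mathbf w_2=\dots=\mathbf w_d=\mathbf 0$ would give $V=[n]$ and $1<Kd\alpha$. Every solution of (8)–(9) therefore satisfies $z^l\le\bar x\sum_jc^l_j$, where $\bar x=\max_{i,j}x_{ij}$.

Fix such a solution with $\mathbf c\in\Delta$, and consider the linear program
$$z^*=\max\Big\{\sum_{l\in[N]}\nu_lz^l:\ \sum_{l\in[N]}\nu_l\mathbf c^l=\mathbf c,\ \boldsymbol\nu\ge\mathbf 0\Big\}.$$
The vector of ones is feasible and the objective is at most $\bar x$, so $z\le z^*<\infty$. A basic optimal solution has at most $d$ positive entries. After padding with zero vectors, it gives $(\mathbf c,z^*)=\mathbf w_1+\dots+\mathbf w_d$, where each $\mathbf w_j$ is a nonnegative multiple of some $(\mathbf c^{l_j},z^{l_j})$.

By (9), $\mathbf a_i^\top\mathbf w_j\le0$ for $i\in I_{l_j}$. Here $V=\{i:\mathbf c^\top\mathbf x_i<z^*\}$, and so
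$$\mathcal P(\mathbf c^\top\mathbf X<z)\le p(V)<Kd\alpha.$$
By (1), the system has level factor $Kd$. It remains to satisfy (13).

For (b), take
$$\eta=\varepsilon/10,\qquad K=1+\varepsilon,\qquad q=\lceil e^{1/\eta}\rceil,\qquad s=\lceil2\Lambda/\eta^2\rceil.$$
Since $s\ge1/\eta$, we have $Ks-1\ge(1+9\eta)s$. Since $\eta\le1/10$, it follows that
$$(1-\eta)\mu\ge(1-2\eta)(1+9\eta)s\ge(1+5\eta)s.$$
Thus $\mu\ge s$, which gives the first condition in (13). The left side of the second is at least $s(5\eta\ln q-1)\ge4s\ge\Lambda$. Finally, $s\ln(eq)=O(\varepsilon^{-6}\ln n)$, and (8)–(9) has $O(ndN)$ nonzero coefficients.

For (c), take $\eta=1/2$ and $K=11+16\Lambda/s$. Then $\Lambda=O(\ln n)$ and $\mu\ge5s+8\Lambda$. The first condition reads $\mu/8\ge\Lambda$. The left side of the second is at least $s(\frac32\ln2-1)+4\Lambda\ln2\ge\Lambda$. □

Remark 3.1 *Part (c) gives much smaller systems than part (b). For $\vartheta\in(0,1]$, the choice $s=\lceil\vartheta\log_4n\rceil$ yields level factor $O(d/\vartheta)$ with $O(n^{2+\vartheta})$ inequalities (9). In the equal probability case there are $ns$ tokens, each contributing to at most $4^s$ sets, so the count drops to $O(n^{1+\vartheta}\log n)$. In the same case, $s=1$ yields level factor $O(d\log n)$ with $O(nd)$ variables and nonzero coefficients, which is the order of size of* (**MIP_VaR**).

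Remark 3.2 *For $\alpha\le1/2$, no convex relaxation can in general bound $z$ from below by a quantile of $\mathbf c^\top\mathbf X$. In the instance of Proposition 3.1, VaR is at most $1/2$ at both vertices of $\Delta$, while all realizations equal one at the midpoint.*

*A two-sided comparison with a convex hull is nevertheless possible when $C=\Delta$. Let $y_j=\mathrm{VaR}_{\alpha/d}(X_j)$. The inequality $z\ge\mathbf c^\top\mathbf y$ is valid, because $\mathcal P(\mathbf c^\top\mathbf X<\mathbf c^\top\mathbf y)\le\sum_j\mathcal P(X_j<y_j)<\alpha$. The point $(\mathbf c,\mathbf c^\top\mathbf y)$ is a convex combination of the points $(\mathbf e_j,y_j)$. With this inequality added, a relaxation of level factor $\kappa\in[1,1/\alpha]$ therefore projects into*
$$\mathrm{conv}\big\{(\mathbf c,z)\in\Delta\times\mathbb R:\ \mathrm{VaR}_{\alpha/d}(\mathbf c^\top\mathbf X)\le z\le\mathrm{VaR}_{\kappa\alpha}(\mathbf c^\top\mathbf X)\big\}.$$

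**3.2.4 Limits on further improvement** The usual extremal example for the centerpoint theorem shows that the factor in Theorem 3.1(b) is optimal up to $1+\varepsilon$, regardless of formulation size.

Proposition 3.5 *Let $C=\Delta$, $\alpha\le1/d$ and $0<\kappa<d$. There is an $\mathbf X$ with $d+1$ realizations for which no convex set containing the graph of VaR has level factor $\kappa$.*

Proof. Let $\mathbf X=-\mathbf e_j$ with probability $\kappa\alpha/d<\alpha$ for each $j\in[d]$, and let $\mathbf X=\mathbf 0$ otherwise. The graph contains the points $(\mathbf e_j,0)$. Their average $(\mathbf c,0)$ satisfies $\mathcal P(\mathbf c^\top\mathbf X<0)=\kappa\alpha$, so $0>\mathrm{VaR}_{\kappa\alpha}(\mathbf c^\top\mathbf X)$ by (1). □

Next we show that a polynomial number of cuts in the variables $(\mathbf c,z)$, such as those obtained from deep points, cannot replace (8)–(9).

Proposition 3.6 *For every even $d$ there is an $\mathbf X$ with $O(d^2)$ equally likely realizations such that the following holds for $C=\Delta$ and $\alpha\le3/32$. Any system of linear inequalities in $(\mathbf c,z)$ that is valid for the graph of VaR and has a level factor $\kappa$ with $\kappa\alpha\le3/32$ contains at least $\exp(d\sqrt\alpha/23)$ inequalities. In particular, for $\alpha=1/(22d)$, level factor $2d$ requires $\exp(\Omega(\sqrt d))$ inequalities.*

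Proof. Let $r=d/2$. There is a vector $\boldsymbol\xi\in\{-1,1\}^r$ with unbiased, four-wise independent coordinates on a uniform probability space of size $O(r^2)$ (Alon et al., 1986). Multiplying by an independent random sign makes it symmetric. Let $\mathbf X=(\boldsymbol\xi,-\boldsymbol\xi)$.

For a unit vector $\boldsymbol\theta$, the variable $\boldsymbol\theta^\top\boldsymbol\xi$ has second moment one and fourth moment at most three. Put $\rho=(2/\alpha)^{1/4}$. Symmetry and the Paley–Zygmund and Markov inequalities give
$$\mathcal P(\boldsymbol\theta^\top\boldsymbol\xi<-1/2)\ge3/32,\qquad\mathrm{VaR}_\alpha(\boldsymbol\theta^\top\boldsymbol\xi)\ge-\rho.\tag{14}$$

For $\boldsymbol\sigma\in\{-1,1\}^r$, consider the test point with $\mathbf c=([\boldsymbol\sigma]_+,[-\boldsymbol\sigma]_+)/r$ and $z=-1/(2\sqrt r)$. By (14), it satisfies $\mathcal P(\mathbf c^\top\mathbf X<z)\ge3/32$, so the system must cut it off. The point lies above the graph. Any valid inequality that cuts it off is therefore an upper bound on $z$, and on $\Delta$ it can be written as $z\le\mathbf c^\top\mathbf y$.

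Fix such a $\mathbf y$. Validity at $\mathbf c=(\mathbf e_j+\mathbf e_{r+j})/2$ gives $y_j+y_{r+j}\ge0$. Let $\pi_j$ be the point of $[-y_{r+j},y_j]$ closest to zero, so that $\mathbf y\ge(\boldsymbol\pi,-\boldsymbol\pi)$. A test point that is cut off then satisfies $\boldsymbol\sigma^\top\boldsymbol\pi<-\sqrt r/2$. In particular, $\boldsymbol\pi\ne\mathbf 0$.

At $\mathbf c=([-\boldsymbol\pi]_+,[\boldsymbol\pi]_+)/\|\boldsymbol\pi\|_1$, validity and (14) give
$$-\frac{\|\boldsymbol\pi\|_2^2}{\|\boldsymbol\pi\|_1}=\mathbf c^\top\mathbf y\ge\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)\ge-\rho\frac{\|\boldsymbol\pi\|_2}{\|\boldsymbol\pi\|_1}.$$
Hence $\|\boldsymbol\pi\|_2\le\rho$. By Hoeffding's bound, one inequality cuts off at most a fraction $\exp(-r/(8\rho^2))\le\exp(-d\sqrt\alpha/23)$ of the test points. □

## 4. Consequences for Cut Generation and Chance Constraints

We now return to the setting that motivated the representation, and then state the guarantee for a general linear chance constraint.

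**4.1 Cut generation under multivariate CVaR constraints** For a finitely supported benchmark $\mathbf Y$, the cut generation problem is
$$\min_{\mathbf c\in C}\ \mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf X)-\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf Y).\tag{15}$$
For $R\subseteq C\times[L,U]$, define the linearization set of scenario $i$ over $R$ by
$$\mathcal Q_i(R)=\{(\mathbf c,z,v,\delta,\beta):(\mathbf c,z)\in R,\ v-\delta=z-\mathbf c^\top\mathbf x_i,\ v,\delta\ge0,\ \beta\in\{0,1\},\ (1-\beta)v=\beta\delta=0\}.$$
The hull descriptions of KN concern domains in which the bounds on $z$ do not depend on $\mathbf c$. Our system approximates the hull over the smaller domain
$$\mathcal H_\alpha=\{(\mathbf c,z)\in C\times[L,U]:z\le\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)\}.$$
We define $\mathcal H_{\kappa\alpha}$ in the same way, keeping $L$ and $U$ fixed. Let $R^*$ be the set of $(\mathbf c,z)\in C\times[L,U]$ for which (8)–(9) is solvable.

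Corollary 4.1 *Problem (15) is equivalent to minimizing $z-\frac1\alpha\sum_ip_iv_i-\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf Y)$ subject to* (**StrongMIP_VaR**)*, (6), and*
$$(\mathbf c,z,v_i,\delta_i,\beta_i)\in\mathrm{conv}(\mathcal Q_i(R^*)),\qquad i\in[n].$$
*Each of these hulls has an extended formulation of size linear in the combined size of (8)–(9) and the description of $C$. If (8)–(9) has level factor $\kappa$, then*
$$\mathrm{conv}(\mathcal Q_i(\mathcal H_\alpha))\subseteq\mathrm{conv}(\mathcal Q_i(R^*))\subseteq\mathrm{conv}(\mathcal Q_i(\mathcal H_{\kappa\alpha})).$$

Proof. For each $\mathbf c\in C$, the system (2)–(6) is solvable and forces $z=\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)\in[L,U]$ and $v_i=[z-\mathbf c^\top\mathbf x_i]_+$. The objective therefore equals that of (15). By Proposition 3.2, $\mathcal H_\alpha\subseteq R^*$, so the added constraints remove none of these solutions.

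The set $\mathcal Q_i(R^*)$ is the union of two polytopes, one for each value of $\beta$. Each is an affine image of the intersection of $R^*$ with a halfspace. The formulation of Balas (1998) describes their convex hull with two copies of the description of $R^*$. The inclusions follow from $\mathcal H_\alpha\subseteq R^*\subseteq\mathcal H_{\kappa\alpha}$. □

This corollary concerns the feasible region. We do not claim a bound on the gap between the optimal value of (15) and that of its relaxation.

**4.2 A linear chance constraint** Propositions 3.2 and 3.4 do not use boundedness of the decisions, which gives the following result.

Corollary 4.2 *Let $2\le d<n$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Given scenarios $(\mathbf r_i,b_i)\in\mathbb R^{d-1}\times\mathbb R$ with probabilities $p_i$, let*
$$Z_\alpha=\{\mathbf y\in\mathbb R^{d-1}:p(\{i:\mathbf r_i^\top\mathbf y>b_i\})\le\alpha\}.$$
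*There is a polyhedron $P$ with an extended formulation of size $n^{O(\varepsilon^{-6})}$ such that $Z_\alpha\subseteq P\subseteq Z_{(1+\varepsilon)d\alpha}$.*

Proof. Let $\mathbf a_i=(\mathbf r_i,-b_i,0)$. Use the parameters of Theorem 3.1(b), and fix an outcome for which the conclusion of Proposition 3.4 holds. Let $P$ consist of the $\mathbf y$ for which $(\mathbf y,1,0)=\sum_l\mathbf w^l$ for some $\mathbf w^l\in\mathbb R^d\times\{0\}$ with $\mathbf a_i^\top\mathbf w^l\le0$ for all $i\in I_l$.

Proposition 3.2 gives the first inclusion. By Carathéodory's theorem for cones, every such sum is a nonnegative combination of at most $d$ of its terms. Proposition 3.4 then gives the second inclusion. □

## 5. Conclusions

We strengthened the exact VaR representation of Küçükyavuz and Noyan without adding integer variables. For fixed $\varepsilon$, the new formulation has polynomial size, and with high probability its relaxation inflates the confidence level by at most $(1+\varepsilon)d$. For $\alpha\le1/d$, no convex relaxation can guarantee less than $d$. The joint hull of the linearization sets does not provide such a bound, and cuts in $(\mathbf c,z)$ alone can require superpolynomial size to match it.

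Our constants are large, and we have not performed a computational study. The version with $s=1$ and $q=2$ is the natural one to test, since in the equal probability case it only partitions the scenarios at random into $2\alpha n$ classes. We leave open whether the size can be polynomial in $1/\varepsilon$, and whether the subsets can be constructed deterministically in polynomial time.
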